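# A Sound Productivity Check for Logic Programming That Is Complete for Programs of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic program that generates infinite data cannot be asked to terminate, but it can be asked to be productive. Komendantskaya, Johann and Schmidt call a program *observationally productive* if all its derivations by term matching terminate (universal observability) and some SLD-derivation does not (existential liveness). Their main theorem asserts that a guardedness condition implies universal observability. We give a four-clause program showing that this theorem is false as stated.

We replace it by a family of decidable checks, one for each number $k$. They are based on the *width* of a program, which bounds the tree-width of the comparisons that unification makes along a recursive branch. Each check is sound for all definite programs and accepts every program that is size-change terminating for the subterm order. For programs of width at most $k$, the $k$th check is also complete, and liveness and productivity are decidable. Whether a program has width at most $k$ is decidable too. Non-linear clauses and existential variables are allowed throughout. If the width may grow logarithmically with the length of the branch, universal observability and productivity are $\Pi^0_2$-complete, even for guarded programs.

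## 1 Introduction

Many useful logic programs are not supposed to terminate. A program that enumerates a stream has done its job if every finite part of the stream is eventually delivered. Coinductive logic programming (LP) therefore needs to tell derivations that keep building an answer from derivations that merely keep running.

**Example 1 (Productive program).** Let $P_1$ be the program

0. $\mathtt{from(X,scons(X,Y))}\gets\mathtt{from(s(X),Y)}$

The query $?\gets\mathtt{from(0,Y)}$ has an infinite SLD-derivation, and each step adds an element to the answer. If clause heads may only be *matched* against goals, each step removes an $\mathtt{scons}$, so every derivation stops.

Derivations by matching are called *rewriting derivations*. Komendantskaya, Johann and Schmidt [12] turned the behaviour of $P_1$ into a definition. A program is *observationally productive* if it has two properties:

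1. *universal observability*: no rewriting derivation is infinite;
2. *existential liveness*: some SLD-derivation is infinite.

Their main result [12, Theorem 1] is that a guardedness condition, called $GC3$, implies universal observability. The condition asks that, whenever a clause is reused, the later atom has a leaf where the earlier one had a larger subterm containing that leaf. They note that the converse fails. In fact the implication fails as well.

**Example 2 (Guarded program that is not universally observable).** Abbreviate $\mathtt f(\mathtt 0,t)$ by $\mathsf S(t)$ and $\mathtt{f(g(0),0)}$ by $\mathsf Z$, and call the terms $\mathsf S^n(\mathsf Z)$ *numerals*. Let $P_2$ be

0. $\mathtt p(\mathsf S(\mathtt X),\mathtt Y)\gets\mathtt p(\mathtt X,\mathsf S(\mathsf S(\mathtt Y)))$
1. $\mathtt p(\mathsf Z,\mathtt Y)\gets\mathtt q(\mathsf S(\mathtt Y),\mathsf Z)$
2. $\mathtt q(\mathsf S(\mathtt X),\mathtt Y)\gets\mathtt q(\mathtt X,\mathsf S(\mathsf S(\mathtt Y)))$
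3. $\mathtt q(\mathsf Z,\mathtt Y)\gets\mathtt p(\mathsf S(\mathtt Y),\mathsf Z)$

Every atom whose arguments are numerals rewrites to another such atom, so rewriting from $\mathtt p(\mathsf Z,\mathsf Z)$ never ends. However, each of two different numerals has a leaf $\mathtt 0$ where the other has a larger subterm. As a result $GC3(P_2)$ holds (Proposition 1).

Our check rests on different information. Along a branch of a derivation, we join two steps whenever unification compares a constructor of one with a constructor of the other. This producer-consumer graph is often close to a tree even when the atoms grow without bound.

**Example 3 (Program with a stack).** Let $P_3$ be

0. $\mathtt{m(push(I),K,J)}\gets\mathtt{m(I,a(K),J)}$
1. $\mathtt{m(I,a(K),J)}\gets\mathtt{m(I,b(b(K)),J)}$
2. $\mathtt{m(I,b(K),J)}\gets\mathtt{m(I,K,J)}$

Suppose a branch uses Clauses 0, 0, 1, 2, 2, 1. Step 3 consumes a constructor from step 2, steps 4 and 5 consume constructors from step 3, and step 6 consumes one from step 1. Such edges are always nested, so the graph has tree-width at most 2.

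The *width* of a program is the supremum of the tree-widths of these graphs. We prove the following.

1. *Soundness.* For each $k$ there is a decidable check $TC_k$ that implies universal observability for every program. It accepts all programs that are size-change terminating for the subterm order (Theorem 1).
2. *Completeness.* On a decidable class containing all programs of width at most $k$, the check is equivalent to universal observability (Theorem 1). One algorithm decides observability, liveness and productivity for all programs of bounded width, without being given the bound (Corollary 1).
3. *Limits.* Bounded width cannot be relaxed to logarithmic width, even for programs satisfying $GC3$ (Theorem 2).

Bounded width covers recursion with bounded atoms, stream programs with accumulators and one stack, and recursion along a single cycle with arbitrary terms (Proposition 2). The use of tree-width follows Madhusudan and Parlato's work on automata with storage [18]. We also use the size-change principle of Lee, Jones and Ben-Amram [17].

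Section 2 refutes the guardedness theorem and reduces productivity to a question about single branches. Section 3 introduces traces and their width. Section 4 defines the check and states the main results. Section 5 discusses earlier work, Section 6 gives applications, and Section 7 concludes. Proofs not given in the text are in Appendix A.

## 2 Contraction Orderings and Call Sequences

A program is a finite set of definite Horn clauses. Terms are finite unless stated otherwise, and unification includes the occurs check. If $H$ is the head and $B$ a body atom of a clause, a rewriting step takes $\theta(H)$ to $\theta(B)$, where the variables of $B$ that are not in $H$ become new variables. The *rewriting tree* of an atom collects all sequences of such steps from it. It is finitely branching.

**Definition 1 (Observational productivity [12]).** A program is *universally observable* if every atom has a finite rewriting tree. It is *existentially live* if some atomic query has an infinite SLD-derivation under some selection rule. It is *observationally productive* if both hold.

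This is the SLD form of liveness from [12, Section 1]. Definition 8 of [12] uses S-resolution instead, in which a *transition* applies a most general unifier (mgu) of a leaf and a clause head to a whole rewriting tree. Lemma 1(c) compares the two forms.

We recall what is needed about guardedness. An atom $A'$ is a *recursive contraction* of $A$ if there is a position with the following properties:

- $A'$ has a leaf there;
- $A$ has a non-leaf subterm there that contains the symbol of this leaf;
- $A$ and $A'$ agree on the path above the position.

A *loop* consists of atoms $A$ above $A'$ on a branch of a rewriting tree that have the same predicate and were obtained by the same clause. It is *guarded* if $A'$ is a recursive contraction of $A$. The *derivation tree* of an atom consists of the trees reachable by transitions from its rewriting tree. The property $GC3(P)$ says that certain initial parts of the derivation trees of the clause heads have no unguarded loop [12, Definitions 10 and 11]. The choice of these parts will not matter.

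**Proposition 1 (Guardedness does not imply universal observability).** *Every loop in the derivation trees of the clause heads of $P_2$ is guarded. Hence $GC3(P_2)$ holds, although $P_2$ is not universally observable.*

This refutes Lemma 1 and Theorem 1 of [12]. The faulty step is the claim, in the proof of their Proposition 1, that every infinite branch contains an unguarded loop. Our statement concerns $GC3$ as defined in [12]; we make no claim about the output of the implemented checker.

We begin again from the observation that both parts of Definition 1 depend on one branch at a time.

**Definition 2 (Call sequence).** A *call* of $P$ is a pair $(H,B)$ consisting of the head and one body atom of a clause. It is an edge of the *call graph*, from the predicate of $H$ to that of $B$. A *component* is a strongly connected component of this graph.

A *call sequence* is a non-empty finite or infinite path $u=c_1c_2\ldots$ inside one component. Its *step* $i$ is a copy $(H_i,B_i)$ of $c_i$, and different steps share no variables. A variable of $B_i$ that is not in $H_i$ is *existential*.

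A *solution* of $u$ is a substitution $\theta$ with $\theta(B_i)=\theta(H_{i+1})$ for all consecutive steps. It is a *rewriting solution* if it maps the existential variables injectively to variables that do not occur in $\theta(H_1)$. The sequence is *resolvable* if each finite prefix has a solution.

**Lemma 1 (Reduction to call sequences).**

*(a) $P$ fails to be universally observable iff some infinite call sequence has a rewriting solution. A rewriting solution of a sequence is also one of each suffix.*

*(b) $P$ is existentially live iff some infinite call sequence is resolvable.*

*(c) Let $P$ be universally observable. If $P$ admits an infinite sequence of transitions, it is existentially live. The converse holds if no two clause heads have a common instance.*

## 3 Traces: Unification along a Branch

We solve the equations of a call sequence one at a time by union-find unification [11], and record which constructors are compared.

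Each step has one *node* for each of its variables, and one *symbol node* for each occurrence of a function symbol or constant in $H_i$ or $B_i$. A node stands for a term, and its *children* are the nodes of the immediate subterms. We identify the arguments of $H_i$ and $B_i$ with their nodes. Nodes are ordered by step, and within a step in a fixed way. Smaller nodes are called *older*.

**Definition 3 (State).** A *link* $x\to y$ leads from a symbol node to an older node with the same symbol. A *state* $(u,L)$ is a call sequence with a set of links, at most one leaving each node. A symbol node is *active* if no link leaves it. The relation $\sim$ is the least equivalence on nodes that relates

- corresponding arguments of $B_i$ and $H_{i+1}$ (the *argument pairs*), and
- the two ends of each link, and their corresponding children.

We write $x\succ y$ if some node equivalent to $x$ has a child equivalent to $y$. We call $y$ *reachable* from $x$ if $x\sim y$ or $x\succ^+y$. The state is *solved* if no two distinct active nodes are equivalent and $\succ$ has no cycle.

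**Definition 4 (Run, trace).** A *run* starts with a one-step call sequence and no links. It proceeds by moves of two kinds:

- add a link between two equivalent active nodes with the same symbol;
- if the state is solved, extend the call sequence by one step.

*Phase* $i$ is the part of the run in which there are $i$ steps. A *finite trace* is a state reached by a run. An *infinite trace* is the union of the states of an infinite run.

Every link deactivates a node, so phases are finite and an infinite trace has infinitely many steps. Links may be added in any order. Unfinished and failing unifications also give finite traces.

**Lemma 2 (Runs compute unifiers).**

*(a) Let $(u,L)$ be a trace and $\theta$ a solution of $u$. If $x\sim y$ then $\theta(x)=\theta(y)$. If $x\succ y$ then $\theta(y)$ is a proper subterm of $\theta(x)$.*

*(b) The call sequence of a finite solved trace has a solution.*

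*(c) An infinite call sequence is resolvable iff it is the sequence of an infinite trace.*

Liveness thus amounts to the existence of an infinite trace. For an infinite rewriting derivation we need two more things: the initial atom must stay finite, and existential variables must stay unconstrained.

**Definition 5 (Rewriting trace).** An infinite trace is a *rewriting trace* if

- (R1) no infinite $\succ$-chain starts at an argument of $H_1$, and
- (R2) no existential variable is equivalent to a symbol node, equivalent to another existential variable, or reachable from an argument of $H_1$.

**Lemma 3 (Rewriting traces capture rewriting).** *An infinite trace $(u,L)$ is a rewriting trace iff $u$ has a rewriting solution.*

**Example 4 (Traces that are not rewriting traces).** The only infinite trace of $P_1$ has no links. It violates (R1) in the second argument. The program $\mathtt{p(a)}\gets\mathtt{p(X)}$ is used in [12] to show that $GC3$ is incomplete. Its only infinite trace violates (R2). Both programs are therefore observationally productive.

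**Definition 6 (Width).** The *graph* of a state has the steps as vertices. Two distinct steps are adjacent if they are consecutive or if a link joins their nodes. The *width* of the state is the tree-width of this graph. The *width* of $P$ is the supremum of the widths of its finite traces.

Width is defined by behaviour, but several familiar forms of recursion keep it bounded.

**Proposition 2 (Programs of bounded width).** *A program has bounded width if each of its components that contains a call is of one of the following kinds.*

*(a) Bounded atoms. There is an $s$ such that $\mu(B_n)$ has at most $s$ occurrences of function symbols and constants whenever $\mu$ is a most general solution of a call sequence $c_1\ldots c_n$ in the component.*

*(b) Streams, accumulators and one stack. The argument positions can be labelled stream, accumulator or stack, with at most one stack per predicate, so that in every call $(H,B)$ of the component:*

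- *the stream arguments of $B$ are distinct variables that occur nowhere else in $B$ and in no accumulator or stack argument of $H$;*
- *the accumulator arguments of $H$ are distinct variables that occur in no stack argument of $H$ or $B$;*
- *stack arguments contain only symbols of arity at most 1.*

*(c) A single cycle. Each predicate has exactly one outgoing call that stays in the component.*

Kind (a) includes all function-free recursion. Kind (b) includes $P_1$, $P_3$ and all programs whose symbols have arity at most 1. Kind (c) places no condition on terms, and covers all the recursive examples in the main text of [12].

## 4 Overflows: Sound and Complete Productivity Checks

We want to search all infinite traces of width at most $k$, and also to find out whether that search has missed anything. Both tasks can be expressed in monadic second-order logic (MSO). We use three published results.

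- **(F1)** Given $k$ and an MSO sentence over a finite relational signature, one can decide whether the sentence has a finite or countable model whose Gaifman graph has tree-width at most $k$ [5, 19].
- **(F2)** A countable graph has tree-width at most $k$ if all its finite subgraphs do. This is due to Thomas; see [20].
- **(F3)** From $k$ one can compute the finitely many excluded minors for tree-width at most $k$ [16], and hence an MSO sentence defining this property of finite graphs.

We encode a state as a structure whose elements are its steps. The structure has the successor relation and a unary relation for each call. For each pair of node names it has a binary relation recording the links between nodes with those names. Its Gaifman graph is the graph of the state.

The encoding omits the order in which links were added. The main point of the next lemma is that a suitable order can be recovered.

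**Lemma 4 (Traces are definable).** *From $P$ one can compute MSO sentences defining its finite traces, its infinite traces and its rewriting traces. The relations $\sim$ and $\succ$ are MSO-definable.*

A run starts at width 0. Each move adds a pendant vertex or at most one edge, so it raises the width by at most 1. A run that ever exceeds width $k$ therefore passes through width exactly $k+1$, where (F1) still applies.

**Definition 7 (Overflow, summary).** A *$k$-overflow* is a finite trace of width $k+1$.

The *summary* of a finite trace with $n$ steps has the predicate of $H_1$ as source and that of $B_n$ as target. It has an *arc* from $j$ to $l$ if some sequence of hops, possibly empty, leads from the $j$th argument of $H_1$ to the $l$th argument of $B_n$. A hop goes to an equivalent node, to a node of the same step standing for the same term, or to a child. The arc is *strict* if some such sequence includes a hop to a child.

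Summaries are size-change graphs. Call a sequence of summaries *composable* if each target is the next source. A finite set of summaries is *descending* if every infinite composable sequence of its members has, from some point on, an infinite path of arcs with infinitely many strict ones. This property is decidable [17]. We call $P$ *size-change terminating* if the summaries of its one-step traces form a descending set.

**Definition 8 (Narrow program, trace check).** $P$ is *$k$-narrow* if the summaries of its $k$-overflows form a descending set. We write $TC_k(P)$ if $P$ is $k$-narrow and has no rewriting trace of width at most $k$.

**Lemma 5 ($TC_k$ is decidable).** *Given $P$ and $k$, each of the following is decidable: whether $P$ has width at most $k$, whether $P$ is $k$-narrow, whether $TC_k(P)$ holds, and whether $P$ has an infinite trace of width at most $k$.*

**Theorem 1 (Soundness, and completeness for narrow programs).** *Let $P$ be any program and let $k\ge0$.*

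1. *If $TC_k(P)$ holds, then $P$ is universally observable.*
2. *If $P$ is $k$-narrow, and in particular if $P$ has width at most $k$, then $TC_k(P)$ holds iff $P$ is universally observable.*
3. *If $P$ is size-change terminating, then $TC_k(P)$ holds.*

*Proof.* By Lemma 2(a), under a solution each arc leads from a term to a subterm, which is proper if the arc is strict. Since terms are finite, we obtain:

$(*)$ An infinite call sequence with a solution cannot be cut into consecutive finite pieces that carry traces whose summaries all lie in one descending set.

(1) Suppose that $TC_k(P)$ holds and $P$ is not universally observable. By Lemma 1(a), some infinite call sequence $u$ has a rewriting solution, and so does each suffix of $u$. By Lemma 2(c) there is an infinite run along $u$. Its union is a rewriting trace by Lemma 3, and so has width greater than $k$. By (F2) the run passes through a $k$-overflow. Cut off the steps of this overflow and repeat the argument on the remaining suffix. This cuts $u$ into $k$-overflows, which contradicts $(*)$ because $P$ is $k$-narrow.

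(2) By Lemmas 1(a) and 3, a universally observable program has no rewriting trace. If it is $k$-narrow, it therefore satisfies $TC_k$. A program of width at most $k$ has no $k$-overflow, and the empty set is descending.

(3) The summary of a trace contains the composite of the summaries of its steps. An infinite sequence of overflows with composable summaries spells out an infinite call sequence. A descending path through its one-step summaries induces one through the summaries of the overflows. So $P$ is $k$-narrow. By $(*)$ with one-step pieces, no infinite call sequence has a solution, so $P$ has no rewriting trace. ∎

**Example 5 (Narrow program of unbounded width).** Let $P_4$ be $P_3$ together with

3. $\mathtt{m(swap(I),K,J)}\gets\mathtt{m(I,J,K)}$

There are now two stacks. Moving $n$ symbols from one to the other $n$ times gives an $n\times n$ grid minor, so the width is unbounded. Nor is $P_4$ size-change terminating, since the summary of Clause 1 has no strict arc.

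Traces that avoid Clause 3 have width at most 2. Every 2-overflow therefore uses Clause 3 and has a strict arc on the first argument. Thus $P_4$ is 2-narrow, and $TC_2$ decides its universal observability.

The same method handles liveness.

**Corollary 1 (Observational productivity is decidable for bounded width).** *If $TC_k(P)$ holds and $P$ has an infinite trace of width at most $k$, then $P$ is observationally productive. If $P$ has width at most $k$, the converse holds. There is an algorithm that, given only $P$, halts iff $P$ has bounded width, and then decides universal observability, existential liveness and observational productivity.*

*Proof.* By Lemmas 1(b) and 2(c), $P$ is live iff it has an infinite trace. If $P$ has width at most $k$, then so do all its infinite traces, by (F2). Together with Theorem 1 this gives the first two claims. The algorithm uses Lemma 5 to try $k=0,1,2,\ldots$ until $P$ has width at most $k$, and then performs the two tests. ∎

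One might hope for a check that also covers slowly growing width, or that keeps every correct verdict of $GC3$. Neither is possible.

**Theorem 2 (Logarithmic width is undecidable).** *Universal observability and observational productivity are $\Pi^0_2$-complete. Hardness holds for programs that satisfy $GC3$ and whose traces with $n$ steps have width at most $2\log_2n+5$.*

In particular, no recursively enumerable sufficient condition for universal observability covers all the universally observable programs of this class.

## 5 Related Work: Productivity, Termination and Tree-Width

Work on S-resolution treats universal observability as a hypothesis [13, 14], or enforces it by transforming the program [9, 10]. We know of no earlier procedure that decides observability and liveness under a bound on tree-width.

Dependency pairs [1] and size-change analysis [17] give sufficient conditions for termination. When they fail, nothing follows, and they do not address liveness. Our check includes size-change termination for the subterm order, and its failure on a narrow program proves non-termination. We do not claim that it subsumes dependency pairs with arbitrary orderings. The reduction to calls is in the spirit of Codish and Taboch's binary unfoldings [4].

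Two exact results are close to ours. Devienne [6] decides halting for one binary recursive clause and a linear goal, using graphs with weights and periods. Our proof of Proposition 2(c) uses periods in a similar way, and places this setting in a class that also allows branching recursion and stacks. Halting for a *given* non-linear goal is undecidable already for one binary clause [7]. This does not conflict with our results, which quantify over all goals.

Clemente, Parys, Salvati and Walukiewicz [3] decide reachability for ordered tree-pushdown systems. These are left-linear root rewriting systems with an ordering condition. They can copy and reread data in ways that give unbounded width. Our programs, in turn, may test terms for equality and need no ordering.

Madhusudan and Parlato [18] derive decidability results for automata with stacks and queues from the bounded tree-width of their behaviours. Deciding membership in such a class by examining a first violation, whose width is only slightly larger, is also a known idea; see [2]. In these models a read is paired with one earlier write. A single unification, by contrast, may compare arbitrarily many old constructors and may instantiate the query. Lemmas 3 and 4 deal with these two features, and summaries of overflows extend the method beyond bounded width.

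Termination of unrestricted term rewriting is known to be $\Pi^0_2$-complete [8]. What Theorem 2 adds is hardness under guardedness and logarithmic width.

## 6 Applications

Results that assume universal observability, such as those in [13, 14], need a sound way to establish it. The checks $TC_k$ supply one for arbitrary programs.

It was proposed in [12] to use liveness analysis to find predicates that may be read coinductively. For a program of bounded width, we can decide whether a given predicate recurs infinitely often in some resolvable call sequence. It suffices to add this requirement to the sentence defining infinite traces.

Our procedures rely on the general decision method (F1). We have not implemented them and claim no practical complexity bound.

## 7 Conclusions

Guardedness by contraction does not ensure universal observability. The trace checks do, and they are exact on narrow programs. For programs of bounded width, both parts of observational productivity are decidable. At logarithmic width, productivity is as hard as it is for arbitrary programs. We have not determined the growth rate between these two at which undecidability begins.

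## References

1. T. Arts and J. Giesl. Termination of term rewriting using dependency pairs. *TCS* 236, 2000.
2. B. Bollig, C. Di Giusto, A. Finkel, L. Laversa, É. Lozes and A. Suresh. A unifying framework for deciding synchronizability. *CONCUR*, 2021.
3. L. Clemente, P. Parys, S. Salvati and I. Walukiewicz. Ordered tree-pushdown systems. *FSTTCS*, 2015. arXiv:1510.03278.
4. M. Codish and C. Taboch. A semantic basis for the termination analysis of logic programs. *J. Logic Programming* 41, 1999.
5. B. Courcelle. The monadic second-order logic of graphs II: infinite graphs of bounded width. *Math. Systems Theory* 21, 1989.
6. P. Devienne. Weighted graphs: a tool for studying the halting problem and time complexity in term rewriting systems and logic programming. *TCS* 75, 1990.
7. P. Devienne, P. Lebègue and J.-C. Routier. Halting problem of one binary Horn clause is undecidable. *STACS*, 1993.
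8. J. Endrullis, H. Geuvers, J. G. Simonsen and H. Zantema. Levels of undecidability in rewriting. *Information and Computation* 209, 2011.
9. L. Franceschini, D. Ancona and E. Komendantskaya. Structural resolution for abstract compilation of object-oriented languages. arXiv:1709.04902, 2017.
10. P. Fu and E. Komendantskaya. Operational semantics of resolution and productivity in Horn clause logic. *Formal Aspects of Computing* 29, 2017.
11. G. Huet. *Résolution d'équations dans des langages d'ordre 1, 2, …, ω*. Thèse d'État, Université Paris VII, 1976.
12. E. Komendantskaya, P. Johann and M. Schmidt. A productivity checker for logic programming. arXiv:1608.04415, 2016.
13. E. Komendantskaya, P. Johann and M. Schmidt. Structural resolution: a framework for coinductive proof search and proof construction in Horn clause logic. arXiv:1511.07865.
14. E. Komendantskaya and Y. Li. Productive corecursion in logic programming. *TPLP* 17, 2017.
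15. S. A. Kurtz and J. Simon. The undecidability of the generalized Collatz problem. *TAMC*, 2007.
16. J. Lagergren. Upper bounds on the size of obstructions and intertwines. *J. Combin. Theory B* 73, 1998.
17. C. S. Lee, N. D. Jones and A. M. Ben-Amram. The size-change principle for program termination. *POPL*, 2001.
18. P. Madhusudan and G. Parlato. The tree width of auxiliary storage. *POPL*, 2011.
19. D. Seese. The structure of the models of decidable monadic theories of graphs. *Ann. Pure Appl. Logic* 53, 1991.
20. C. Thomassen. Configurations in graphs of large minimum degree, connectivity, or chromatic number. *Ann. New York Acad. Sci.* 555, 1989.

## Appendix A. Proofs

### Proof of Proposition 1: Guardedness does not imply universal observability

Call $\mathsf S^r(\mathsf Z)$ and $\mathsf S^r(V)$, for a variable $V$, *clock terms*. No term $\mathsf S(t)$ unifies with $\mathsf Z$, so unifying clock terms binds variables only to clock terms. Hence every argument in the derivation trees of the clause heads is a clock term.

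If $m\ne m'$, then $\mathsf S^{m'}(\mathsf Z)$ is a recursive contraction of $\mathsf S^m(\mathsf Z)$. To see this, number the children of $\mathtt f$ by 0 and 1.

- If $m<m'$, then at position $1^m0$ the former has the leaf $\mathtt 0$ and the latter has $\mathtt{g(0)}$.
- If $m>m'$, then at position $1^{m'+1}$ the former has the leaf $\mathtt 0$ and the latter has a numeral.

In both cases the paths above the position carry only $\mathtt f$.

Now let $A$ above $A'$ be a loop. Suppose the predicate does not change between them. Then their first arguments are $\mathsf S^j(t)$ and $t$, with $j\ge1$. If $t$ is a numeral, the preceding observation applies. If $t=\mathsf S^r(V)$, then $A$ has $\mathsf S^j(V)$ where $A'$ has the leaf $V$.

Otherwise the predicate changes at least twice. The first change matches $\mathsf Z$ against the first argument of $A$ with some $\mathsf S$'s removed. The second matches $\mathsf Z$ against the second argument of $A$ with some $\mathsf S$'s added and removed. So both arguments of $A$ are numerals, and hence so are those of $A'$. Each step increases the sum of the two numerals by 1. Thus $A$ and $A'$ have different numerals in some argument, and the loop is guarded.

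Example 2 shows that $P_2$ is not universally observable. ∎

### Proof of Lemma 1: Reduction to call sequences

Every infinite path in the call graph has a suffix inside one component.

(a) An infinite rewriting tree has an infinite branch. Take a suffix of it inside one component. The union of the substitutions used in its steps is a rewriting solution.

Conversely, let $\theta$ be a rewriting solution, and put $A_0=\theta(H_1)$ and $A_i=\theta(B_i)$. By induction, each variable of $A_i$ occurs in $A_0$ or is the image of an existential variable of a step $j\le i$. So the images of later existential variables do not occur in $A_0,\ldots,A_i$. Hence the $A_i$ form a branch of a rewriting tree, up to renaming, and $\theta$ is a rewriting solution of each suffix.

(b) In an infinite SLD-derivation, the selected atoms form an infinite, finitely branching tree under the ancestor relation. An infinite branch gives a path of calls. Each finite part of this path is solved by a composition of the mgus of the derivation.

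Conversely, given a resolvable sequence, start from $H_1$. Resolve with the clause of $c_i$, and then select the instance of $B_i$. The mgus compose to most general solutions of the prefixes, so no step fails.

(c) Each transition enlarges the rewriting tree, and branching is bounded. Infinitely many transitions therefore give arbitrarily long solvable paths of calls. König's lemma gives an infinite resolvable one, and (b) applies.

For the converse, follow an infinite resolvable sequence in the rewriting tree of $H_1$. After $i$ steps we are at the most general instance of $B_i$, which unifies with $H_{i+1}$. If $H_{i+1}$ matches it, we move down the tree. If not, no other head matches it either, as heads have no common instances. It is then a leaf, and a transition lets us continue. All rewriting trees are finite, so the second case occurs infinitely often. ∎

### Proof of Lemma 2: Runs compute unifiers

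(a) We use induction over the moves. A solution equates the argument pairs. The ends of a new link are already equivalent, so the solution equates them, and therefore their children. The claim for $\succ$ follows. In an infinite trace, each instance of $\sim$ already holds at a finite stage.

(b) Consider any state in which no two distinct active nodes are equivalent. Links lead to older nodes, so following them from a symbol node ends at an active node with the same symbol and equivalent children. This gives:

$(\dagger)$ A class containing symbol nodes has exactly one active node, its oldest symbol node. All its symbol nodes have the same symbol and equivalent corresponding children.

Give each class without symbol nodes a variable of its own. By $(\dagger)$, every class unfolds to a finite or infinite term. This defines a substitution $\mu$, the *unfolding*, with $\mu(B_i)=\mu(H_{i+1})$ for all consecutive steps. In a finite solved trace there is no cycle, so the values of $\mu$ are finite. Thus $\mu$ is a solution, and by (a) it is most general.

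(c) Every finite prefix of the sequence of an infinite trace belonged to a solved state, so (b) applies. Conversely, on a prefix with a solution, add links for as long as possible. By (a), equivalent active nodes have the same symbol and $\succ$ has no cycle. The resulting state is therefore solved, and the next step can be appended. ∎

### Proof of Lemma 3: Rewriting traces capture rewriting

Let $\theta$ be a rewriting solution, and apply Lemma 2(a). A failure of (R1) would give an infinite chain of proper subterms of $\theta(H_1)$. A failure of (R2) would map an existential variable to a non-variable, to the image of another existential variable, or to a subterm of $\theta(H_1)$. All of these are impossible.

Conversely, assume (R1) and (R2). No two distinct active nodes of the infinite trace are equivalent, since they would already be so in some solved finite state. So the unfolding $\mu$ exists. By (R1) and König's lemma, $\mu(H_1)$ is finite. By (R2), $\mu$ maps the existential variables injectively to variables outside $\mu(H_1)$.

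If $\mu(H_i)$ is finite, then $\mu$ is finite on all variables of step $i$, so $\mu(H_{i+1})=\mu(B_i)$ is finite. By induction, $\mu$ is a rewriting solution. ∎

### Proof of Proposition 2: Programs of bounded width

Each trace lies in one component, so we treat the three kinds separately. Fix a run leading to a finite trace with $n$ steps.

**(a)** For $i<n$, let $R_i$ be the set of nodes reachable from the arguments of $B_i$ at the end of phase $i$. Let $K_i$ be the set of its members that are active at that time. The unfolding is a most general solution, so $|K_i|\le s$.

Let $N_i$ consist of $R_i$ and the nodes of step $i+1$. This set is closed under children. Throughout phase $i+1$ it is a union of classes, and the classes outside it do not change. Indeed, the new argument pairs lie in $N_i$. A new link needs two active nodes in one class, so it lies in $N_i$, and so do the children of its ends.

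Thus each link of phase $i+1$ has its ends in $K_i$ or in step $i+1$. Likewise, each member of $K_{i+1}$ lies in $K_i$ or in step $i+1$. Let the $i$th bag consist of $i$, $i+1$ and the steps of the members of $K_i$. These bags form a path decomposition of width at most $s+1$.

**(b)** We show that two invariants hold whenever phase $i$ ends in a solved state.

- (I1) The stream arguments of $B_i$ lie in distinct classes without symbol nodes. None is reachable from another argument of $B_i$.
- (I2) The active nodes reachable from the stack argument of $B_i$ have arity at most 1 and form a chain, the *stack*. Their step numbers do not increase from top to bottom.

If there is no stack argument, the stack is empty. Both invariants hold for $i=1$.

Consider phase $i+1$. By (I1), a stream pair attaches to a node of $H_{i+1}$ an old class that has no symbol node and takes part in no other merge. An accumulator pair attaches an old class to a variable whose other occurrences in $H_{i+1}$ are all in stream arguments. Neither kind of pair brings two active nodes together. So the only new links join the stack symbols of $H_{i+1}$, from the top down, to a top segment of the stack.

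Suppose the phase ends in a solved state. The class of a stream variable of $B_{i+1}$ consists of that variable and possibly some old stream classes. These classes are therefore distinct and have no symbol nodes. Every class reachable from a non-stream argument of $B_{i+1}$ contains a node of a non-stream argument of step $i+1$, or a node previously reachable from a non-stream argument of $B_i$. The stream classes contain no such node. This proves (I1).

The new stack consists of the stack symbols of $B_{i+1}$, followed either by nothing or by the old stack below the linked segment. This is because a variable in the stack argument of $B_{i+1}$ is either the stack variable of $H_{i+1}$ or lies in a class without symbol nodes. This proves (I2).

If step $i$ links to step $j$, then all stack nodes of steps strictly between $j$ and $i$ lie above the target. They leave the stack, and no later step can link to those steps. So there are no edges $\{j,i\}$ and $\{j',i'\}$ with $j<j'<i<i'$. The graph is therefore outerplanar, and its tree-width is at most 2.

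**(c)** Repeat the cycle in both directions, with steps indexed by the integers. For a finite interval $W$, let $\approx_W$ be the least equivalence on its nodes that contains its argument pairs and relates corresponding children of related nodes with the same symbol. For a trace on $W$ we have ${\sim}\subseteq{\approx_W}$, by induction over the moves. By $(\dagger)$, equality holds if the trace is solved.

Let $\approx$ be the union of all $\approx_W$, and write $x+d$ for the node $x$ shifted by $d$ turns of the cycle. Then $\approx$ is a shift-invariant equivalence, and the nodes fall into finitely many shift orbits. Call $x$ *periodic* if $x\approx x+d$ for some $d>0$. This property is preserved by shifts and by $\approx$.

A class of non-periodic nodes meets each orbit at most once. Such classes are therefore finite, and there are finitely many up to shift. Choose $C\ge1$ so that any two nodes of such a class are at most $C$ steps apart.

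For periodic $x$, some relation $x\approx x-d$ with $d>0$ holds already on a finite interval. There are finitely many orbits, so we may enlarge $C$ to ensure that every periodic node of a step $j$ is related by $\approx_{[j-C,j+C]}$ to an older shift of itself.

Now number the steps of our run $1,\ldots,n$. By $(\dagger)$, a periodic symbol node of a step $j$ with $C<j\le i-C$ is inactive at the end of phase $i$, for $i<n$. So if a link between periodic nodes is added in phase $i+1$, each of its ends lies in a step at most $C$ or in a step greater than $i-C$.

After deleting the first $C$ steps, every edge therefore joins steps at distance at most $C$. The width is at most $2C$. ∎

### Proof of Lemma 4: Traces are definable

A node is a step together with one of finitely many names. So MSO can quantify over nodes and sets of nodes. It can also quantify over subsets of $L$, since a link is determined by its source. Transitive closures, and least fixed points of definable monotone operators on sets, are MSO-definable.

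We can thus say that a structure encodes a state, and whether it has a last step. We can define $\sim$, $\succ$ and solvedness for any prefix and any subset of the links. Condition (R2) is a statement about these relations. Condition (R1) fails iff some set of nodes contains an argument of $H_1$ and contains a $\succ$-successor of each of its members. It remains to express that a state $(u,L)$ is a trace.

Let $u_i$ be the prefix with $i$ steps. Let $L_i$ be the least set $M$ of links of $L$ within $u_i$ that is closed under the following rule:

> Put $x\to y$ into $M$ if $x\sim y$ in $(u_i,M)$ and every link of $L$ with target $x$ is in $M$.

The rule is monotone in $M$ and in $i$. Hence $L_i$ is definable with parameter $i$, and $L_i\subseteq L_{i+1}$.

*Claim.* The state $(u,L)$ is a trace iff $L=\bigcup_iL_i$ and $(u_i,L_i)$ is solved for every step $i$ that is not last.

Suppose these conditions hold, and put $L_0=\emptyset$. In phase $i$, obtain $L_i$ from $L_{i-1}$ by applying the rule one link at a time. When $x\to y$ is added, its ends are equivalent. The node $x$ is active because no other link leaves it. The node $y$ is active because the rule admits a link leaving $y$ only after $x\to y$. So each addition is a legal move. Each extension is legal because $(u_i,L_i)$ is solved. This run yields $(u,L)$.

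Conversely, take a run yielding $(u,L)$, and let $M_i$ be its set of links at the end of phase $i$. It suffices to show that $M_i=L_i$.

When $x\to y$ was added, its ends were equivalent. All links of $L$ into $x$ had already been added, because a link can only enter an active node. Induction over the moves gives $M_i\subseteq L_i$.

For the other inclusion we check that $M_i$ is closed under the rule. If $i$ is last, then $M_i=L$. Otherwise, a link within $u_i$ that is not in $M_i$ is added later, so both its ends are active in the solved state $(u_i,M_i)$. They are not equivalent there, and the rule does not apply.

This proves the claim, and its conditions are expressible in MSO. ∎

### Proof of Lemma 5: $TC_k$ is decidable

By Lemma 4 and (F3), one can compute a sentence defining the finite traces of width greater than $k$. Its models of tree-width at most $k+1$ are exactly the $k$-overflows. By (F1) their existence is decidable. As observed before Definition 7, $P$ has width at most $k$ iff there is none.

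There are finitely many possible summaries. Having a given summary is MSO-definable, since arcs are defined by reachability. So (F1) computes the set of summaries of $k$-overflows, and [17] decides whether it is descending.

Finally, Lemma 4 and (F1) decide the existence of rewriting traces, and of infinite traces, of width at most $k$. ∎

### Proof of Theorem 2: Logarithmic width is undecidable

Universal observability says that for every atom there is a bound on the depth of its rewriting tree, which is a $\Pi^0_2$ statement. By Lemma 1(b) and König's lemma, liveness says that solvable call sequences of every finite length exist, which is $\Pi^0_1$. So both problems are in $\Pi^0_2$.

**The reduction.** It is $\Pi^0_2$-complete whether a counter machine $M$ halts from every configuration [15]. Write a configuration as a tuple consisting of a state constant and counters $\mathtt s^n(\mathtt 0)$. Each increment, decrement or successful zero test is then a rule $\bar l\to\bar r$ between linear tuples. With $\bar V$ a tuple of distinct variables, let $P_M$ be

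0. $\mathtt p(\mathsf S(\mathtt X),\mathtt Y,\bar V)\gets\mathtt p(\mathtt X,\mathsf S(\mathsf S(\mathtt Y)),\bar V)$
1. $\mathtt p(\mathsf Z,\mathtt Y,\bar V)\gets\mathtt q(\mathsf S(\mathtt Y),\mathsf Z,\bar V)$
2. $\mathtt q(\mathsf S(\mathtt X),\mathtt Y,\bar V)\gets\mathtt q(\mathtt X,\mathsf S(\mathsf S(\mathtt Y)),\bar V)$
3. $\mathtt q(\mathsf Z,\mathtt Y,\bar l)\gets\mathtt p(\mathsf S(\mathtt Y),\mathsf Z,\bar r)$, one clause for each rule of $M$.

The first two arguments share no variables with the others. So the proof of Proposition 1 applies unchanged, and $GC3(P_M)$ holds. Repeating Clause 0 shows that $P_M$ is live.

An infinite computation of $M$ from $\bar t$ gives an infinite rewriting derivation from $\mathtt p(\mathsf Z,\mathsf Z,\bar t)$. Conversely, an infinite branch uses clauses of type 3 infinitely often, because Clauses 0 and 2 shrink the first argument. In each counter argument $\mathtt s^n(t)$ with $t$ not headed by $\mathtt s$, replace $t$ by $\mathtt 0$. The steps of type 3 then form an infinite computation of $M$.

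So $P_M$ is universally observable iff it is observationally productive iff $M$ halts from every configuration.

**The width.** Take a trace of $P_M$ with $n$ steps, and call the steps of types 1 and 3 *turns*. The turns separate the other steps into $R$ possibly empty *rounds*, of lengths $\ell_1,\ldots,\ell_R$.

At the start of round $r\ge2$, the first argument consists of:

- one $\mathsf S$ from the preceding turn;
- two $\mathsf S$'s from each step of round $r-1$, latest first;
- a variable, or a $\mathsf Z$ from a turn.

If $r\le R-2$, the turn after round $r$ is not the last step, so its unification succeeded. Hence $\ell_r\ge2\ell_{r-1}+1$ for $2\le r\le R-2$. It follows that $R\le\log_2n+3$.

All heads and body atoms are linear, so each link leads from a head symbol to an earlier body symbol that it consumes. Delete the $R-1$ turns. What remains is at most $R$ paths, with further edges only between consecutive rounds. By the description above, these edges do not cross once every second path is reversed.

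We sweep the paths, keeping one current vertex on each and starting at their first vertices. Say that a path *waits for* an adjacent path if its current vertex has a neighbour beyond that path's current vertex. Since edges do not cross, no two paths wait for each other. A path that is waited for is unfinished. So, starting from any unfinished path and following the waiting relation, we reach an unfinished path that waits for none. Advance its current vertex.

Take as bags the successive sets of current vertices, each together with the vertex about to become current. A vertex is left only after all its neighbours on other paths have been reached, so every edge lies in a bag. This is a path decomposition of width at most $R$. Adding the turns to every bag gives width at most $2R-1\le2\log_2n+5$. ∎
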